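# An Exponential Communication Lower Bound for Two-Stage Stochastic Walrasian Equilibria with Two Agents, Two Goods and Many Activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borges, Sagastizábal and Solodov solve two-stage stochastic Walrasian equilibrium problems by a smoothing method that decomposes across agents. We determine how far any such decomposition can go for two agents and two goods. The utilities are fixed increasing concave transforms of CES functions, and the data are bounded. Call the utilities *aligned* if both agents are risk neutral and have the same preferences.

For every pair that is not aligned, computing approximate equilibrium prices for $n$ scenarios, to an accuracy inverse polynomial in $n$, requires $2^{\Omega(n)}$ bits of communication on economies with $2^{O(n)}$ production activities. The bound is unconditional and covers randomized methods. With fewer activities than scenarios, the same task is PPAD-hard. All the hard instances have exact equilibria, and both results hold when the two agents share the utility $\log x_1+\log x_2$. For aligned utilities we give a fully polynomial approximation scheme whose communication does not depend on the number of activities.

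**Keywords** Stochastic equilibrium · Decomposition algorithms · Communication complexity · Incomplete markets · CES utilities · PPAD

## 1 Introduction and motivation

Decomposition methods for equilibrium problems alternate between a coordinator, who proposes prices, and agents, who solve their own problems and report a summary. One round is cheap even when the agents' problems are large. We ask how many rounds are needed.

Our setting is the two-stage stochastic Walrasian Equilibrium Problem (WEP) of [8], as formulated in [3, Sect. 5.1], with two goods and two agents. There is a set $\mathcal S$ of $n$ equiprobable scenarios, and the index $0$ denotes the first stage. Each market $s\in\{0\}\cup\mathcal S$ has a price $p^s$ in $\Delta:=\{p\in\mathbb R^2:p>0,\ p_1+p_2=1\}$. Agent $a\in\{1,2\}$ chooses levels $z\in\mathbb R^{N_a}_+$ for its $N_a$ production activities. These turn its endowments $e_a^s$ into the *holdings*

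$$y_a^0(z):=e_a^0-B_a^0z,\qquad y_a^s(z):=e_a^s+B_a^sz\quad(s\in\mathcal S).$$

Its *plan* $(z,x)$ solves

$$\max_{z,x\ge0}\ U_a(x):=u_a(x^0)+\frac1n\sum_{s\in\mathcal S}u_a(x^s)\quad\text{s.t.}\quad p^s\cdot x^s=p^s\cdot y_a^s(z)\ \text{ for all }s\in\{0\}\cup\mathcal S. \tag{1}$$

The coordinator minimizes over prices the *clearing*

$$F:=\frac14\|E^0\|^2+\frac1{4n}\sum_{s\in\mathcal S}\|E^s\|^2,\qquad E^s:=\sum_{a}\big(x_a^s-y_a^s(z_a)\big). \tag{2}$$

Borges, Sagastizábal and Solodov [3] replace the solutions of (1) by the regularized log-barrier solutions of [2], and pass the resulting smooth version of (2) to a nonlinear solver. Each evaluation splits across agents and scenarios, which leads them to expect the method to scale in both. They prove epigraphical convergence, but no bound on the number of evaluations. Their stochastic experiment stops at a positive clearing, for which they mention two possible causes: local solutions, and nonexistence of an equilibrium.

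One may hope that a better smoothing, parameter rule or global strategy would give a polynomial bound whenever an equilibrium exists. We show that this is so in only one case. Fix two utilities that are increasing concave transforms of CES functions (Assumption 1), and call them *aligned* if both transforms are affine and the two CES functions are proportional. For bounded data, the results are as follows.

- If the utilities are not aligned, every method needs $2^{\Omega(n)}$ bits of communication to reach accuracy $n^{-43}$ on some economies with $2^{O(n)}$ activities (Theorem 6). In particular, every finite-precision variant of the algorithm in [3] needs exponentially many evaluations on them (Corollary 7).
- If the utilities are not aligned, reaching accuracy $n^{-30}$ is PPAD-hard even with fewer activities than scenarios. For strictly concave transforms, the hard instances also have the unique responses assumed in [3] (Theorem 8).
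- If the utilities are aligned, polynomial communication suffices for any number of activities (Theorem 9).

An exponential communication bound needs many activities, since an agent can always transmit its matrices. The third result shows that their number alone is not the obstacle.

Regarding earlier lower bounds, Papadimitriou and Yannakakis [18] rule out polynomial price adjustment in markets with general concave utilities, for mechanisms that observe excess demands. We fix the utilities and allow arbitrary messages. The exponential communication bounds of Nisan and Segal [17] rest on indivisibilities and rich classes of valuations, whereas (1) is convex. Encoding two-player games in markets goes back to [6]. Hardness for CES exchange economies with elasticity below $1/2$ is proved in [5], and constant inapproximability for Fisher markets in [7]. In those three works the number of agents grows. With complete markets and a fixed number of agents, there are polynomial algorithms for broad classes of utilities [9, 10]. For incomplete two-stage markets, [13] exhibits multiple equilibria. We know of no earlier lower bound of either kind for (1)–(2) with a fixed number of agents.

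The economic effect that we use is classical. When agents cannot transfer income between scenarios, a movement of spot prices is valued differently by different agents [12, 20]. The source of the communication bound is a theorem of Ganor, Karthik and Pálvölgyi [11], which builds on [1, 14, 19]. Our contribution is the link between the two: any such difference in valuation, however small, allows an arbitrary two-player game to be embedded in (1), with each agent's data depending only on one player's data.

Section 2 fixes notation and recalls the results we rely on. The embedding is built in Sect. 3 and applied in Sect. 4. Section 5 treats aligned utilities, and Sect. 6 discusses the scope of the results.

## 2 Background material

We write $a':=3-a$ for the other agent. Norms without a subscript are Euclidean. Constants, including those in $O(\cdot)$, depend only on the two utilities.

### 2.1 Properties of the utility functions

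**Assumption 1** For each agent, $u_a=\psi_a\circ h_a$, where

$$h_a(x)=\Big(\sum_{j=1}^2\gamma_{aj}^{1/b_a}x_j^{(b_a-1)/b_a}\Big)^{b_a/(b_a-1)}$$

and $b_a,\gamma_{a1},\gamma_{a2}$ are positive rationals. For $b_a=1$ we take $h_a(x)=x_1^{\gamma_{a1}}x_2^{\gamma_{a2}}$ with $\gamma_{a1}+\gamma_{a2}=1$. The function $\psi_a:(0,\infty)\to\mathbb R$ is concave and $C^2$, with $\psi_a'>0$. Both functions are extended to the boundary by continuity, allowing $\psi_a(0)=-\infty$.

This assumption is in force throughout. The choice $\psi_a(t)=t$ gives the utilities of [3], and a nonaffine $\psi_a$ makes the agent risk averse.

An agent with income $m\ge0$ facing a price $p\in\Delta$ has the unique demand $mD_a(p)$, where

$$p\cdot D_a(p)=1,\qquad \frac{D_{a1}(p)}{D_{a2}(p)}=\frac{\gamma_{a1}}{\gamma_{a2}}\Big(\frac{p_2}{p_1}\Big)^{b_a}. \tag{3}$$

With $g_a(p):=h_a(D_a(p))$, its indirect utility and its marginal utility of income are

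$$V_a(p,m):=\psi_a(mg_a(p)),\qquad \lambda_a(p,m):=g_a(p)\,\psi_a'(mg_a(p)).$$

**Proposition 1** (Reference states). *If the utilities are not aligned, then for $\sigma=1,2$ there are rational prices $q^\sigma\in\Delta$ and rational bundles $\omega_a^\sigma=m_a^\sigma D_a(q^\sigma)>0$ such that the numbers $\lambda_a^\sigma:=\lambda_a(q^\sigma,m_a^\sigma)$ satisfy*

$$\lambda_1^1\lambda_2^2>\lambda_1^2\lambda_2^1. \tag{4}$$

*Proof* Suppose that $\lambda_1(p,m_1)/\lambda_2(p,m_2)$ is constant. Varying $m_1$ and $m_2$ separately shows that both $\psi_a$ are affine, and then $g_1/g_2$ is constant. By (3), every $x>0$ is demanded at some price, so $h_a(x)=\min_{p\in\Delta}g_a(p)\,p\cdot x$. Hence $h_1$ and $h_2$ are proportional, a contradiction.

Consider the points where $m_1,m_2$ are rational and $p_2/p_1$ is a rational number raised to a common denominator of $b_1$ and $b_2$. They are dense, and $D_a(p)$ is rational there. By continuity, the ratio takes different values at two of them. Give the label $\sigma=1$ to the one with the larger value. □

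### 2.2 Approximate equilibria and their relation with smoothing

An economy is *$K$-bounded* if the entries of all $e_a^s$ and of $B_a^0$ lie in $[1/K,K]$, and those of $B_a^s$, $s\in\mathcal S$, lie in $[0,K]$. An *exact equilibrium* consists of prices in $\Delta^{1+n}$ and optimal plans with $E^s=0$ for all $s$.

**Definition 2** Prices $p\in\Delta^{1+n}$ and plans $(z_a,x_a)$ feasible in (1) form an *$\eta$-equilibrium* if

- (E1) $E^s\le(\eta,\eta)$ in every market;
- (E2) $U_a(\tilde x)\le U_a(x_a)+\eta\,(1+\|(\tilde z,\tilde x)\|^2)$ for both agents and all feasible plans $(\tilde z,\tilde x)$.

We then call $p$ an *$\eta$-equilibrium price*.

The definition is weak, which strengthens the lower bounds. In particular it covers the smoothed responses of [3]. For parameters $\varepsilon>0$ and $\mu\ge0$, these maximize $U_a(x)-\frac{\varepsilon\mu}2\|(z,x)\|^2$ plus $\varepsilon$ times the sum of the logarithms of all the variables, subject to the budget equations.

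**Proposition 2** *Suppose that the plans are exact responses to $p$, or smoothed responses with $\varepsilon\max\{N_a+2n+2,\ \mu/2\}\le\eta$ for both agents. If $F\le\eta^2/(4n)$, then $p$ is an $\eta$-equilibrium price.*

*Proof* By (2), $\|E^s\|^2\le4nF$, which gives (E1). There are $N_a+2n+2$ sign constraints. By the usual duality gap of the log-barrier, the smoothed response maximizes $U_a(x)-\frac{\varepsilon\mu}2\|(z,x)\|^2$ to within $(N_a+2n+2)\varepsilon$. This gives (E2). □

### 2.3 Lower bounds for fixed points and games

In a *protocol*, two parties with private inputs and unlimited computing power exchange bits, and the output is determined by the exchange. A randomized protocol must succeed with probability at least $2/3$ on every input. Its cost is the worst-case number of bits. A coordinator without private data can be simulated by either party.

**Theorem 3** (Theorem 1.2 in [11]). *There are absolute constants $L,\epsilon_0>0$ with the following property. Let party $a$ hold a map $f_a:[0,1]^\ell\to[0,1]^\ell$ that is $L$-Lipschitz in the maximum norm. Every randomized protocol that finds $x\in[0,1]^\ell$ with $\|f_2(f_1(x))-x\|_\infty\le\epsilon_0$ has cost $2^{\Omega(\ell)}$.*

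In [11] the intermediate space has dimension $O(\ell)$. Adding unused coordinates gives the form above.

A *$\rho$-Nash equilibrium* is a pair of mixed strategies from which no player gains more than $\rho$ by deviating.

**Theorem 4** (Theorem 1.2 in [4]). *Computing a $(1/\ell)$-Nash equilibrium of an $\ell\times\ell$ two-player game with rational payoffs in $[0,1]$ is PPAD-hard.*

## 3 Economy induced by a two-player game

In this section the utilities are not aligned, and the reference states of Proposition 1 are fixed.

### 3.1 Spot markets near a reference state

Let $w^\sigma$ be a positive rational multiple of $(q_2^\sigma,-q_1^\sigma)$, small enough that $\omega_a^\sigma\pm2w^\sigma>0$ for both agents. The bundle $w^\sigma$ is a swap of one good for the other. Its value $p\cdot w^\sigma$ is a positive multiple of $p_1-q_1^\sigma$. The next result describes how this value responds to the supply of swaps.

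**Proposition 3** *There are constants $\kappa^1,\kappa^2>0$ such that the following holds for $\sigma=1,2$ and all small $\delta>0$. Let*

$$y_a=\tau_a\omega_a^\sigma+\xi_aw^\sigma,\qquad 1\le\tau_a\le1+\delta,\quad|\xi_a|\le2\delta.$$

*Suppose that $p\in\Delta$ and $x_1,x_2\ge0$ satisfy*

- *(i) $p\cdot x_a=p\cdot y_a$ for both agents, and $x_1+x_2\le y_1+y_2+(\delta^4,\delta^4)$;*
- *(ii) $u_a(x)\le u_a(x_a)+\delta^4$ whenever $0\le x\le2\omega_a^\sigma$ and $p\cdot x=p\cdot y_a$.*

*Then*

$$p\cdot w^\sigma=-\kappa^\sigma(\xi_1+\xi_2)+O(\delta^2),\qquad\text{and in particular}\quad p=q^\sigma+O(\delta). \tag{5}$$

*Proof* We drop the index $\sigma$. First we show that $p\to q$ uniformly as $\delta\to0$, by the classical argument for uniqueness of a no-trade equilibrium.

Otherwise, along a sequence with $\delta\to0$, we have $p\to\bar p\ne q$ and $x_a\to\bar x_a$, with $\bar x_1+\bar x_2\le\omega_1+\omega_2$. Choose the sign of $v=\pm(p_2,-p_1)$ so that its limit $\bar v$ satisfies $q\cdot\bar v>0$. The gradient $\nabla u_a(\omega_a)$ is a positive multiple of $q$, so $u_a(\omega_a+t\bar v)>u_a(\omega_a)$ for a small fixed $t>0$. Applying (ii) to $y_a+tv$ and passing to the limit gives $u_a(\bar x_a)>u_a(\omega_a)$. Since $\omega_a$ is demanded at $q$, it follows that $q\cdot\bar x_a>q\cdot\omega_a$ for both agents. This contradicts $\bar x_1+\bar x_2\le\omega_1+\omega_2$.

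Next let $\hat x_a:=(p\cdot y_a)D_a(p)$, which is now close to $\omega_a$. The concave function $t\mapsto u_a(\hat x_a+t(p_2,-p_1))$ is maximal at $0$. The Hessian of $h_a$ is negative semidefinite with only the radial direction in its kernel. So the second derivative of this function is below a negative constant on a fixed interval around $0$. Applying (ii) to $\hat x_a$ therefore gives $x_a=\hat x_a+O(\delta^2)$.

By (i), the vector $\sum_a(x_a-y_a)$ is orthogonal to $p$ and has entries at most $\delta^4$, so it is $O(\delta^4)$. Hence the exact excess demand for the first good, $Z:=\sum_a(\hat x_{a1}-y_{a1})$, is $O(\delta^2)$. With $r:=p\cdot w$,

$$Z=\sum_a\tau_a\big[(p\cdot\omega_a)D_{a1}(p)-\omega_{a1}\big]+r\sum_a\xi_aD_{a1}(p)-(\xi_1+\xi_2)w_1. \tag{6}$$

View $x(r):=(p\cdot\omega_a)D_a(p)$ as a function of $r$. Then $x(0)=\omega_a$, and differentiating $p\cdot x=p\cdot\omega_a$ gives $q\cdot x'(0)=0$. By (3), the ratio of the two coordinates of $x(r)$ has a negative derivative. Thus the first coordinate of $x'(0)$ is negative, and the bracket in (6) equals $-k_ar+O(r^2)$ for a constant $k_a>0$. Consequently,

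$$(k_1+k_2)\,r=-(\xi_1+\xi_2)w_1+O(r^2+\delta|r|+\delta^2).$$

As $r\to0$ with $\delta$, this gives first $r=O(\delta)$, and then (5) with $\kappa=w_1/(k_1+k_2)$. □

**Example 1** Let both agents have the utility $\log x_1+\log x_2$, so that $\lambda_a(p,m)=2/m$. Take $q^\sigma=(\frac12,\frac12)$ and $w^\sigma=(\frac14,-\frac14)$. In state $\sigma$, give $(1,1)$ to agent $\sigma$ and $(2,2)$ to the other agent. Then (4) reads $4>1$, and $\kappa^1=\kappa^2=1/48$.

### 3.2 Defining the economy

In a *game of width $d$*, player $a$ has a finite strategy set $\mathcal K_a$. Each $k\in\mathcal K_a$ carries two vectors $\alpha_a(k),\beta_a(k)\in[-1,1]^d$, and the last entry of $\beta_a(k)$ is $1$. The payoff to $a$ for playing $k$ against $l$ is $\alpha_a(k)\cdot\beta_{a'}(l)$.

The construction uses a constant integer $R\ge4$, fixed in the proof of Theorem 5, and a parameter $\theta>0$. With $n$ the total number of scenarios defined below, set

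$$\delta:=\theta^2/n,\qquad \eta:=\delta^6=\theta^{12}/n^6. \tag{7}$$

**Activities and first stage.** The activities of agent $a$ are the pairs $j=(k,v)$, where $k\in\mathcal K_a$ and $v$ is one of the $2d$ signed coordinate vectors of $\mathbb R^d$. The endowment $e_a^0$ and every column of $B_a^0$ equal $\omega_a^1$. At all prices, the first budget equation therefore forces $t_a:=\sum_jz_{aj}\le1$.

**Signal scenarios.** There are $4d$ of them, indexed by $\{1,2\}\times\{1,\dots,d\}\times\{1,2\}$. If the last index of $s$ is $\sigma$, then $e_a^s=\omega_a^\sigma$, and column $j$ of $B_a^s$ is $\delta(\omega_a^\sigma+\chi_a^s(j)w^\sigma)$, where

$$\chi_a^{(a,i,a)}(k,v):=v_i+\theta\beta_{ai}(k),\qquad \chi_a^{(a,i,a')}(k,v):=v_i,\qquad \chi_a^{(a',i,\sigma)}(k,v):=\frac{\alpha_{ai}(k)}{4dR}. \tag{8}$$

For $\theta\le1$ we have $|\chi_a^s|\le2$, so these columns are positive.

**Label scenarios (optional).** There is one for each activity $j$ of each agent $a$. The endowments are $\omega_1^1$ and $\omega_2^1$. Activity $j$ delivers $\delta^3\omega_a^1$, and all other activities deliver nothing.

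**Reward scenarios.** Let $n_0$ be the number of scenarios defined so far. For each agent $a$ add $n_0$ scenarios with endowments $\omega_1^1$ and $\omega_2^1$, in which every activity of $a$ delivers $R\omega_a^1$ and those of $a'$ deliver nothing.

Thus $n=12d$ without labels, and $n=12d+3(N_1+N_2)$ with them. The economy is $K$-bounded for a constant $K$. Given $\theta$ and the sizes, the data of agent $a$ depend only on $(\alpha_a,\beta_a)$.

The rewards make both agents produce. In the two scenarios $(a,i,1)$ and $(a,i,2)$, agent $a$ uses $v_i$ to adjust a common position in swaps, until more of it is worthless to that agent. The small term $\theta\beta_{ai}$ cannot be offset in this way, because it appears in only one of the two scenarios. By (4), the other agent weighs the two scenarios differently, so to it the common position has a value proportional to $\beta_{ai}$. Its own position is proportional to $\alpha_{a'i}$, which produces the payoffs of the game.

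### 3.3 Reading a Nash equilibrium from the prices

For a signal scenario $s$ with last index $\sigma$, let $r^s:=p^s\cdot w^\sigma$.

**Theorem 5** (Embedding). *There are constants $R,C,\theta_0>0$ such that the following holds for every game of width $d$ and every $0<\theta\le\theta_0/d$, with or without labels. If $p$ is an $\eta$-equilibrium price, with $\eta$ as in (7), then the game has a $Cd^2\theta$-Nash equilibrium in which the means $\bar\beta_a$ of $\beta_a$ satisfy*

$$\Big|\frac{r^{(a,i,a)}}{r^{(a,d,a)}}-\bar\beta_{ai}\Big|\le C\theta\qquad\text{for all }a\text{ and }i. \tag{9}$$

*Proof* The constant $R$ is chosen first, and then $\theta_0\le1/4$ is taken small enough. Let $(z_a,x_a)$ be the plans of an $\eta$-equilibrium. By (E1), all $x_a^s$ are $O(1)$. Comparison with consuming the endowments shows that $U_a(x_a)$ is finite.

Every alternative plan used below has $\|\tilde z\|\le1$ and $\tilde x^s=O(1)$. For such plans (E2) gives

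$$n\big(U_a(\tilde x)-U_a(x_a)\big)\le O(n^2\eta)=O(\theta^4\delta^4)\le\delta^4. \tag{10}$$

*Step 1: both agents produce.* We claim that $t_a\ge1/R$. Suppose that $t_a<1/R$, and consider the first stage and the reward scenarios of $a$. In these markets the holdings of $a$ lie between $\frac34\omega_a^1$ and $2\omega_a^1$, and those of $a'$ are at most $\omega_{a'}^1$. Hence

$$H_-:=h_a(\tfrac12\omega_a^1)\ \le\ h_a(x_a^s)\ \le\ h_a\big(2\omega_a^1+\omega_{a'}^1+(1,1)\big)=:H_+.$$

The upper bound follows from (E1). The lower bound follows from (10), for small $\delta$, on replacing $x_a^s$ by the holdings in that market. Neither $H_-$ nor $H_+$ depends on $R$.

Raise one activity by $1/R$, and rescale consumption in each market in proportion to income.

- In the first stage the factor is at least $1-2/R\ge1/2$. The loss is at most $C_1/R$, where $C_1:=2H_+\psi_a'(H_-/2)$.
- In each reward scenario of $a$ the factor lies in $[3/2,2]$. The gain is at least $c_1:=\frac12H_-\psi_a'(3H_+/2)$. These scenarios have total probability $1/3$.
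- In all other scenarios the factor lies in $[1,2]$, so there is no loss.

Fix $R\ge\max\{4,6C_1/c_1\}$ for both agents. Then $U_a$ increases by at least $c_1/6$, contradicting (10).

We may now regard $z_a/t_a$ as a probability distribution on the pairs $(k,v)$. Bars denote means under it. Its marginal on $\mathcal K_a$ will be the mixed strategy of player $a$.

*Step 2: linearization.* For a signal scenario $s$ with last index $\sigma$, put $Y^s:=t_1\bar\chi_1^s+t_2\bar\chi_2^s$. The holdings of $a$ are $(1+\delta t_a)\omega_a^\sigma+\delta t_a\bar\chi_a^sw^\sigma$. Condition (E1), together with (10) for changes of consumption in this scenario alone, gives the hypotheses of Proposition 3. Therefore

$$r^s=-\delta\kappa^\sigma Y^s+O(\delta^2), \tag{11}$$

and the marginal utility of income of agent $a$ in this scenario is $\lambda_a^\sigma+O(\delta)$. In the label scenarios the same proposition gives $p^s=q^1+O(\delta)$.

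Let agent $a$ move its whole production level $t_a$ to a single activity $j$. Its income in the first stage and in the reward scenarios is unchanged, and there it keeps its consumption. Elsewhere it buys its exact demand. If the income in a market moves from $m$ to $\tilde m$, the gain there is at least $V_a(p^s,\tilde m)-V_a(p^s,m)$.

In a label scenario this difference is $O(\delta^3)$. In a signal scenario,

$$\tilde m-m=\delta t_a\big(\chi_a^s(j)-\bar\chi_a^s\big)r^s=O(\delta^2).$$

With $W_a^\sigma:=\lambda_a^\sigma\kappa^\sigma$, Taylor's formula and (11) show that the difference equals

$$-\delta^2t_aW_a^\sigma Y^s\big(\chi_a^s(j)-\bar\chi_a^s\big)+O(\delta^3).$$

Define $G_a(j):=-\sum_sW_a^{\sigma}Y^s\chi_a^s(j)$, where $s$ runs over the signal scenarios and $\sigma$ is its last index. Sum the gains, apply (10), and divide by $\delta^2t_a\ge\delta^2/R$. This yields

$$\max_jG_a(j)-\bar G_a=O(n\delta)=O(\theta^2). \tag{12}$$

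*Step 3: the choice of $v$.* Define $P_a,Q_a\in\mathbb R^d$ by

$$P_{ai}:=\sum_\sigma W_a^\sigma Y^{(a,i,\sigma)},\qquad Q_{ai}:=\sum_\sigma W_a^\sigma Y^{(a',i,\sigma)}.$$

By (8), $G_a(k,v)=-v\cdot P_a+T_a(k)$, where

$$T_a(k):=-\frac{\alpha_a(k)\cdot Q_a}{4dR}-\theta W_a^a\sum_iY^{(a,i,a)}\beta_{ai}(k). \tag{13}$$

The left side of (12) is thus a sum of two nonnegative terms, one for $v$ and one for $k$. Each of them is small:

$$\|P_a\|_\infty+\bar v_a\cdot P_a=O(\theta^2),\qquad \max_kT_a(k)-\bar T_a=O(\theta^2). \tag{14}$$

Again by (8),

$$Y^{(a,i,a')}=t_a\bar v_{ai}+\frac{t_{a'}\bar\alpha_{a'i}}{4dR},\qquad Y^{(a,i,a)}=Y^{(a,i,a')}+\theta t_a\bar\beta_{ai}. \tag{15}$$

Put $W_a:=W_a^1+W_a^2$. Then $P_a=W_at_a(\bar v_a+\hat v_a)$, where

$$\hat v_a:=\frac{W_a^a}{W_a}\theta\bar\beta_a+\frac{t_{a'}}{4dRt_a}\bar\alpha_{a'}.$$

By Step 1, $\|\hat v_a\|_1\le d\theta+\frac14\le\frac12$. Hence

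$$\bar v_a\cdot P_a=\frac{\|P_a\|^2}{W_at_a}-\hat v_a\cdot P_a\ge-\tfrac12\|P_a\|_\infty,$$

and (14) gives $\|P_a\|_\infty=O(\theta^2)$. Combining this with the second identity in (15), we obtain

$$Y^{(a,i,a)}=\frac{W_a^{a'}}{W_a}\theta t_a\bar\beta_{ai}+O(\theta^2),\qquad Y^{(a,i,a')}=-\frac{W_a^{a}}{W_a}\theta t_a\bar\beta_{ai}+O(\theta^2). \tag{16}$$

*Step 4: the choice of $k$.* By (4), the constant

$$\Gamma:=W_1^1W_2^2-W_1^2W_2^1=\kappa^1\kappa^2(\lambda_1^1\lambda_2^2-\lambda_1^2\lambda_2^1)$$

is positive. Substituting (16), written for $a'$, in the definition of $Q_a$ gives

$$Q_{ai}=-\frac{\Gamma}{W_{a'}}\theta t_{a'}\bar\beta_{a'i}+O(\theta^2).$$

Also by (16), the last term in (13) is $O(d\theta^2)$. Therefore

$$T_a(k)=\frac{\Gamma\theta t_{a'}}{4dRW_{a'}}\ \alpha_a(k)\cdot\bar\beta_{a'}+O(d\theta^2).$$

By Step 1, the coefficient is at least a positive constant times $\theta/d$. The second estimate in (14) now shows that no player gains more than $O(d^2\theta)$ by deviating.

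Finally, (11), (16) and $\delta\le\theta^2$ give

$$r^{(a,i,a)}=-\delta\theta\,\frac{\kappa^aW_a^{a'}t_a}{W_a}\big(\bar\beta_{ai}+O(\theta)\big).$$

Since $\bar\beta_{ad}=1$, dividing by the case $i=d$ proves (9). □

### 3.4 Existence of equilibria and uniqueness of responses

**Proposition 4** *For $\theta_0$ small enough, the economies of Theorem 5 have an exact equilibrium. If labels are included and $\psi_a$ is strictly concave, then problem (1) has a unique solution for every $p\in\Delta^{1+n}$.*

*Proof* Let $\mathcal Z_a:=\{z\ge0:\sum_jz_j\le1\}$. To each $z\in\mathcal Z_1\times\mathcal Z_2$ we assign prices $p(z)$ that clear all the markets, given the holdings.

Outside the signal scenarios we take $q^1$. There each agent holds a nonnegative multiple of $\omega_a^1$ and demands exactly its holdings. In a signal scenario, the function $Z$ in (6) vanishes at $r=0$, $\tau_a=1$, $\xi_a=0$, and its derivative in $r$ is nonzero there. For small $\delta$, the implicit function theorem gives a price with $Z=0$ that depends continuously on $z$. The second good clears by the budget equations.

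The indirect utility of choosing $\tilde z\in\mathcal Z_a$ at the prices $p(z)$ is concave in $\tilde z$ and finite at $\tilde z=0$. It is jointly continuous in $(\tilde z,z)$, with values in $[-\infty,\infty)$. The best responses therefore form a correspondence with nonempty convex values and closed graph. Kakutani's theorem gives a fixed point, which is an exact equilibrium.

If $\psi_a$ is strictly concave, so is $V_a(p^s,\cdot)$, and the optimal incomes are unique. The income $(1+\delta^3z_j)\,p^s\cdot\omega_a^1$ in the label scenario of $j$ determines $z_j$. Consumption is then determined by (3). □

## 4 Lower bounds for stochastic Walrasian equilibrium

### 4.1 Decomposition across the agents

Let the utilities, the endowments and the matrices $B_a^0$ be public, and let each agent know only its own matrices $B_a^s$, $s\in\mathcal S$.

**Theorem 6** (Communication lower bound). *Let the utilities satisfy Assumption 1 and not be aligned. There are constants $K,c>0$ such that the following holds for every large $n$ divisible by $12$. Consider the $K$-bounded economies with $n$ scenarios and at most $2^{Kn}$ activities that have an exact equilibrium. Every randomized protocol that finds an $n^{-43}$-equilibrium price for each of them has cost at least $2^{cn}$.*

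*Proof* Put $d:=n/12$ and $\ell:=d-1$, and let $f_1,f_2$ be as in Theorem 3. We use a version of the imitation game of [16, 19]. Fix an integer $M\ge(3L^2+2L+1)/\epsilon_0$, and set

$$\mathcal K_a:=\{0,\tfrac1M,\dots,1\}^\ell,\qquad \alpha_a(k):=\tfrac1\ell\big(k,-\tfrac12\|k\|^2\big),\qquad \beta_a(k):=(f_a(k),1).$$

Each party builds its part of the economy of Sect. 3.2, without labels and without communication. There are $n$ scenarios and $2d(M+1)^\ell$ activities per agent. An exact equilibrium exists by Proposition 4.

Take $\theta=c_2/d^3$, with the constant $c_2\le\theta_0$ so small that

$$\rho:=Cd^2\theta\le\frac1{3\ell M^3}.$$

Then also $C\theta\le1/M$. By (7), $\eta$ is a constant times $n^{-42}$, so $\eta\ge n^{-43}$ for large $n$. Theorem 5 therefore applies to the price returned by the protocol, and provides a $\rho$-Nash equilibrium. Let $k_a$ be the random strategy of player $a$ in it, and let $\varphi_a:=\mathbb Ef_a(k_a)$.

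Up to a term independent of $k$, the payoff of $k$ to player $a$ is $-\|k-\varphi_{a'}\|^2/(2\ell)$. If $\|k-\varphi_{a'}\|_\infty>1/M$, this squared distance exceeds that of the nearest grid point by at least $3/(4M^2)$. Such strategies thus have total probability at most $\frac83\ell\rho M^2\le1/M$. It follows that $\mathbb E\|k_a-\varphi_{a'}\|_\infty\le2/M$, and so

$$\|\varphi_a-f_a(\varphi_{a'})\|_\infty\le2L/M\qquad(a=1,2).$$

By (9), clipping the price ratios to $[0,1]$ gives a point $x$ with $\|x-\varphi_2\|_\infty\le1/M$. Comparing $f_2(f_1(x))$ successively with $f_2(f_1(\varphi_2))$, $f_2(\varphi_1)$, $\varphi_2$ and $x$, we get

$$\|f_2(f_1(x))-x\|_\infty\le\frac{L^2+2L^2+2L+1}M\le\epsilon_0.$$

The point $x$ is computed from the price alone, so Theorem 3 gives the claim. □

To evaluate (2) and its gradient, Algorithm 7 of [3] needs from each agent its net trades $x_a^s-y_a^s(z_a)$ and their derivatives in $p$. More generally, call a *query* an exchange in which the coordinator sends $(p,\varepsilon,\mu)$ and receives the exact or smoothed net trades, together with derivatives of the latter up to a fixed order. All numbers are sent with polynomially many digits in $n$.

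**Corollary 7** *On the economies of Theorem 6, any randomized method that accesses the private data through queries needs $2^{\Omega(n)}$ of them, in the worst case, to find a price with $F\le n^{-88}$. Here $F$ is computed from exact responses, or from smoothed responses with $\varepsilon\max\{N_a+2n+2,\ \mu/2\}\le n^{-43}$ for both agents.*

*Proof* By Proposition 2, such a price is an $n^{-43}$-equilibrium price. Each query costs polynomially many bits. □

No restriction is placed on how the prices and the smoothing parameters are selected, or on the work done between queries.

### 4.2 Fewer activities than scenarios

In Theorem 6 the activities outnumber the scenarios, and optimal production need not be unique. The next result concerns the opposite regime, which is called an incomplete market in [3].

**Theorem 8** (Computational lower bound). *Let the utilities satisfy Assumption 1 and not be aligned. There is a constant $K$ such that computing a rational $n^{-30}$-equilibrium price is PPAD-hard for rational $K$-bounded economies that have $N_1+N_2<n$ and an exact equilibrium.*

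*If both $\psi_a$ are strictly concave, the hard instances have unique responses at all prices. The minimum of (2) is then zero, and finding a price with $F\le n^{-62}$ is PPAD-hard.*

*Proof* Take an $\ell\times\ell$ game as in Theorem 4, with $\ell$ large, and put $d:=\ell+1$. Let $\beta_a(k)$ be the $k$th coordinate vector of $\mathbb R^\ell$, followed by $1$. Let $\alpha_a(k)$ list the payoffs of $k$ against the opponent's pure strategies, followed by $0$. The first $\ell$ entries of $\bar\beta_a$ are then the mixed strategy of player $a$.

Build the economy with labels and with $\theta=\ell^{-4}$. It has $N_a=2d\ell$ and $n=12d^2$. Its data are rational and computable in polynomial time, because the reference states are fixed and rational. Since $n\ge\ell^2$, we have $\eta=\ell^{-48}n^{-6}\ge n^{-30}$.

By Theorem 5, an $n^{-30}$-equilibrium price determines an $O(\ell^{-2})$-Nash equilibrium to within $O(\ell^{-4})$ in each entry. Replace negative entries by zero and normalize. The resulting mixed strategies are within $O(\ell^{-3})$ of that equilibrium in the $1$-norm, so they form a $(1/\ell)$-Nash equilibrium. The remaining statements follow from Propositions 2 and 4. □

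## 5 Solving the aligned case by decomposition

For aligned utilities, the agents' choices jointly maximize one concave function once the first-stage price is fixed. That price, which enters the constraints on production, is found by a search in one dimension.

**Theorem 9** (Upper bound). *Let the utilities satisfy Assumption 1 and be aligned. For every $K$-bounded economy and every $\eta\in(0,1)$, a deterministic protocol finds an $\eta$-equilibrium price at a cost polynomial in $K$, $n$ and $1/\eta$, independently of $N_1$ and $N_2$. For rational data, its running time is polynomial in these three quantities and the input length.*

*Proof* It suffices to reach accuracy $O(\eta)$. After affine changes of the utilities we may assume $u_1=u_2=h$, with common functions $D$ and $g$. Below, "polynomial" refers to $K$, $n$ and $1/\eta$.

Let $p^0=(\pi,1-\pi)$ with $\pi\in I:=[\pi_0,1-\pi_0]$, where $\pi_0:=\eta/(4K)$. Describe production by budget shares $\nu_a\ge0$ with $\sum_j\nu_{aj}\le1$, through

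$$z_{aj}=\nu_{aj}\,\frac{p^0\cdot e_a^0}{p^0\cdot B^0_{aj}},$$

where $B^0_{aj}$ is column $j$ of $B_a^0$. The set of all $\nu=(\nu_1,\nu_2)$ does not depend on $\pi$, and has diameter at most $4$ in the $1$-norm. The total holdings $X^s:=y_1^s+y_2^s$ are affine in $\nu$. For $s\in\mathcal S$ their entries lie in $[2/K,\,2K+2K^3]$.

Given $(\pi,\nu)$, take $p^s\in\Delta$ proportional to $\nabla h(X^s)$ for $s\in\mathcal S$, and let each agent buy its demand in every market. Then $D(p^s)$ is proportional to $X^s$, so the second-stage markets clear exactly. Moreover, $g(p^s)p^s=\nabla h(X^s)$ by Euler's identity. Since $E^0$ is orthogonal to $p^0$, we can write $E^0=\zeta(\pi,\nu)\,(1-\pi,-\pi)$ for a scalar $\zeta$.

The function

$$\Phi(\pi,\nu):=g(p^0)\,p^0\cdot X^0+\frac1n\sum_{s\in\mathcal S}h(X^s)$$

is concave in $\nu$. With the prices held fixed, the indirect utility of agent $a$ is affine in its own shares, with gradient $\nabla_{\nu_a}\Phi(\pi,\nu)$. No agent can therefore gain more than

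$$\operatorname{gap}(\pi,\nu):=\max_{\nu'}\nabla_\nu\Phi(\pi,\nu)\cdot(\nu'-\nu).$$

In these formulas, every denominator and every base of a power is bounded above, and away from zero, by polynomials. The shares enter only as weights of polynomially bounded columns. Hence $\Phi$, $\zeta$ and $\nabla_\nu\Phi$ have a polynomial Lipschitz constant $\Lambda\ge1$, independent of $N_1$ and $N_2$. Here the argument is measured by $|\pi|+\|\nu\|_1$ and the gradient in the maximum norm.

Put $\iota:=\eta^2/(32\Lambda)$. If $\nu$ maximizes $\Phi(\pi,\cdot)$ to within $\iota$, then $\iota\ge t\operatorname{gap}(\pi,\nu)-8\Lambda t^2$ for all $t\in[0,1]$. Taking $t=\eta/(16\Lambda)$ gives $\operatorname{gap}(\pi,\nu)\le\eta$.

Cover $I$ by a uniform grid of polynomial size and spacing at most $\iota/(4\Lambda)$. At each node, maximize $\Phi(\pi,\cdot)$ to within $\iota/2$ by the Frank–Wolfe method. After $T$ steps, with the linear subproblems solved to within $\Lambda/T$, its error is $O(\Lambda/T)$ [15, Theorem 1]. Each linear subproblem separates across agents: the coordinator announces prices, and each agent returns the $O(n)$ coefficients of its most profitable activity, or reports that none is profitable.

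Interpolate the computed shares linearly to get a curve $\nu(\pi)$. For each $\pi$, the shares at the two neighboring nodes are $\iota$-optimal for $\Phi(\pi,\cdot)$. By concavity so is $\nu(\pi)$. Thus (E2) holds along the whole curve, and it remains to satisfy (E1) in the first stage. Note that $E^0\ge-X^0\ge-(2K,2K)$. There are three cases.

- If $\zeta<0$ at $\pi=\pi_0$, then $|\zeta|\le4K$ there. The first good is in excess supply, and the excess demand for the second is at most $4K\pi_0=\eta$.
- If $\zeta>0$ at $\pi=1-\pi_0$, the same holds with the goods exchanged.
- Otherwise $\zeta(\pi,\nu(\pi))$ vanishes somewhere on $I$. It has a polynomial Lipschitz constant, so a finer grid of polynomial size contains a point with $|\zeta|\le\eta$.

The coordinator has received all the columns in use, so it carries out this last search alone. All prices are bounded below by inverse polynomials. The excess demands and the agents' possible gains therefore have polynomial Lipschitz constants in the prices and the data as well. Rounding to $O(\log(Kn/\eta))$ digits changes the accuracy only by $O(\eta)$. □

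## 6 Concluding remarks

For two goods and two agents with utilities as in Assumption 1, Theorems 6 and 9 give a dichotomy. Communication polynomial in the number of scenarios, the data bound and the inverse accuracy, for any number of activities, is possible exactly when the utilities are aligned. For the untransformed CES utilities of [3], any fixed difference in elasticities or in relative weights puts the problem on the hard side. With risk aversion, identical utilities are already hard.

These are worst-case results. They are compatible with the epigraphical convergence proved in [3], and with the low cost of a single evaluation there. They do not identify the cause of the positive clearing in the experiment of [3]. They show that existence of an equilibrium does not suffice for an efficient method, and that, unless PPAD problems are solvable in polynomial time, unique responses do not suffice either.

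We have not optimized the exponents $43$ and $30$, and our proofs give no lower bound at constant accuracy. We also leave open whether Theorem 9 extends to an unbounded number of goods, where the search over first-stage prices is no longer low-dimensional.
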